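\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}

\title{The Number of Inner Products Needed for\\ QR Factorization Subject to Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study orthogonalization when every inner product carries an independent Gaussian error of size \(\sigma\) relative to the norms of its operands, while linear combinations and the final normalization are exact. Lotfi, Langou, and Meysami bounded the condition number that results from one noisy orthogonalization per column. How much better can any algorithm do? Suppose that a matrix with \(n\) columns and singular values in \([1/K,1]\) is accessible only through noisy inner products and Gram--Schmidt coefficients. For large \(n\), \(\sigma\le1\), \(K\ge16\), and \(\varepsilon\le10^{-3}\), we prove that the worst-case number of queries needed to obtain a basis with condition number at most \(1+\varepsilon\), with probability \(2/3\), is
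\[
n^2\left(1+\frac{n\sigma^2}{\varepsilon^2}+\frac{\log K}{\log\bigl(1+1/(n\sigma^2)\bigr)}\right)
\]
up to absolute constant factors. The lower bound covers all adaptive randomized algorithms, and an iterated shifted Cholesky QR algorithm attains it. For appending one column to an orthonormal basis by coefficient queries, with a mean-square error criterion, we also find the leading constant when \(n^{-1/2}\ll\sigma\ll1\).
\end{abstract}

\section{Introduction}
\subsection{History}

Error analyses of orthogonalization usually treat one algorithm at a time. Bj\"orck \cite{bjorck} bounded the loss of orthogonality of modified Gram--Schmidt. Two passes of classical Gram--Schmidt suffice for numerically nonsingular matrices \cite{giraud}, and a shift extends Cholesky QR to ill-conditioned matrices \cite{fukaya}. Randomness has entered both the error model \cite{higham} and the order of the projections \cite{shah}.

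The closest work is that of Lotfi, Langou, and Meysami \cite{llm}. They propose Gaussian errors in the Gram--Schmidt coefficients, proportional to the norm of the column being processed \cite[Section~1.2]{llm}. For an isotropic version of this noise and exact normalization, they combine a noncentral-\(F\) law with a residual identity from \cite{liesen}. This bounds the condition number after one column is appended, and then after a whole QR process \cite[Corollaries~7.4 and~7.5]{llm}. Their bounds leave open what could be gained by reorthogonalizing, averaging, or choosing entirely different inner products.

Lower bounds for all algorithms come from query complexity. Exact vector-matrix-vector queries are studied in \cite{rwz,dorn}, exact matrix-vector queries in \cite{braverman}, and adaptive linear measurements with a fixed noise level in \cite{kacham}. The noise in orthogonalization is different, because it shrinks with the vectors being multiplied. We know of no earlier lower bound that determines the cost of ill-conditioning under such noise.

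\subsection{Overview}

We keep the coefficient errors of \cite{llm} and let the algorithm be arbitrary. It may form any two linear combinations of the input columns and request their noisy inner product or Gram--Schmidt coefficient. Put \(\nu=n\sigma^2\). Theorem~\ref{thm:qr} shows that, in the parameter range given in the abstract, the optimal number of queries is of order
\begin{equation}\label{eq:main}
n^2\left(1+\frac{\nu}{\varepsilon^2}+\frac{\log K}{\log(1+1/\nu)}\right).
\end{equation}
The first two terms come from familiar kinds of argument. The main contribution is the lower bound for the third, at every noise level \(\sigma\le1\). Counting the correct digits in each answer would suggest only \(n^2\log K/\log(1+1/\sigma)\). That is too small by a factor of order \(\log n\) at \(\sigma=n^{-1/2}\), and by a factor of order \(n\) at constant \(\sigma\).

We also treat the append-column question of \cite{llm} for an orthonormal base. When \(n^{-1/2}\ll\sigma\ll1\), no algorithm that uses coefficient queries improves on damped classical Gram--Schmidt, even in the leading constant (Corollary~\ref{cor:append}).

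These are theorems about a Gaussian model, not about floating-point arithmetic. In particular, an algorithm cannot read the entries of the input, and a repeated query receives a fresh error.

\subsection{Motivation and problem-solving strategy}

Our hard inputs have the form
\begin{equation}\label{eq:family}
A_X=\begin{bmatrix}I_d&X\\0&\rho I_k\end{bmatrix},\qquad X\in\R^{d\times k},\quad \rho>0.
\end{equation}
To orthogonalize \(A_X\), an algorithm must locate \(X\) to within about \(\rho\varepsilon\). As its estimate improves, it can form shorter residuals, and its queries become more precise. The difficulty is to limit this feedback.

We use two tools. The first is the accumulation of Fisher information, as in the van Trees inequality \cite{gill}. Hardy's inequality shows that short residuals can be formed only in directions where the information is already large. The determinant of the information matrix therefore grows at a bounded rate, even if different directions are resolved at different scales.

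For \(\nu\ll1\) that rate is not sharp, and we bound mutual information instead. An auxiliary predictor follows the algorithm and guesses each answer. Its total error is small, so most leading digits of the answers carry no news. The predictor uses the log-determinant potential known from quasi-Newton methods \cite{byrd} and kernel learning \cite{kulis}. A related use of convergence to bound information appears in \cite{raginsky}.

\subsection{Paper organization}

Section~\ref{sec:notation} defines the model. Section~\ref{sec:fisher} bounds the Fisher information, and Section~\ref{sec:append} applies it to a single new column. Section~\ref{sec:mutual} bounds the mutual information. Section~\ref{sec:qr} proves \eqref{eq:main}.

\section{Notation}\label{sec:notation}

We write \(\|\cdot\|\) for the Euclidean and spectral norms, \(\|\cdot\|_F\) for the Frobenius norm, \(\kappa\) for the spectral condition number, and \(\preceq\) for the semidefinite order. Logarithms are natural. The letters \(c,C\) denote positive absolute constants that may change from line to line. Throughout,
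\[
0<\sigma\le1,\qquad \nu=n\sigma^2,\qquad \beta=\sigma^{-2}+2\le3\sigma^{-2}.
\]

\begin{df}[Gaussian query model]
The input is a hidden matrix \(A\) of full column rank. A query names nonzero vectors \(\xi,\eta\) and one of two types. With \(u=A\xi\) and \(v=A\eta\), the answer is
\[
u^Tv+\sigma\|u\|\|v\|g\quad\text{(inner product)}
\qquad\text{or}\qquad
\frac{u^Tv+\sigma\|u\|\|v\|g}{\|u\|^2}\quad\text{(coefficient)},
\]
where \(g\) is a fresh standard normal variable. Each query, and the output, is a measurable function of the earlier answers and an independent random seed.
\end{df}

If \(Y\) answers a coefficient query and \(q=u/\|u\|\), then
\[
v-Yu=v-(q^Tv+\sigma\|v\|g)\,q .
\]
This is a projection against an exactly normalized column with a Gaussian coefficient error. The model therefore contains classical and modified Gram--Schmidt with any pattern of reorthogonalization. Exact normalization is available inside coefficients and for the output, but not as a free intermediate operation. Otherwise it would replace inner products, since \(q_1+q_2\) and \(q_1-q_2\) are exactly orthogonal for any unit vectors \(q_1,q_2\).

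The seed and the first \(j\) answers generate the \(\sigma\)-field \(\F_j\). An algorithm with budget \(N\) may be assumed to make exactly \(N\) queries. The answers depend on \(A\) only through \(A^TA\), so the number of rows is immaterial.

We use two standard estimates. A standard Gaussian matrix \(\Gamma\) with at most \(n\) rows and columns satisfies \cite[Theorem~II.13]{davidson}
\begin{equation}\label{eq:gauss}
\Prob(\|\Gamma\|>3\sqrt n)\le e^{-n/2}.
\end{equation}
A symmetric \(n\times n\) matrix \(W\) with independent standard normal entries on and above the diagonal satisfies \(\E\|W\|^2\le C_0n\) for an absolute constant \(C_0\) \cite[Section~4.4]{vershynin}.

\section{Fisher Information Growth Induced by a Query}\label{sec:fisher}

We begin with the inequality that links short residuals to information.

\begin{lm}[Hardy's inequality for a score]\label{lm:hardy}
Let \(X\in\R^{d\times k}\), \(d\ge3\), have a density \(\pi\) with \(\sqrt\pi\in H^1\). Put \(S=\nabla\log\pi(X)\) and \(J=\E S^TS\).
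\begin{enumerate}
\item[(a)] If \(k=1\), \(x_0\in\R^d\), and \(P\) is an orthogonal projector of rank \(\ell\ge3\), then
\[
(\ell-2)^2\,\E\|P(X-x_0)\|^{-2}\le J .
\]
\item[(b)] For \(y\in\R^d\) and nonzero \(z,\zeta\in\R^k\),
\begin{equation}\label{eq:hardy1}
(d-2)^2(\zeta^Tz)^2\,\E\|y+Xz\|^{-2}\le\zeta^TJ\zeta .
\end{equation}
Consequently \(J\) is positive definite, and
\begin{equation}\label{eq:hardy2}
z^TJ^{-1}z\;\E\|y+Xz\|^{-2}\le(d-2)^{-2}.
\end{equation}
\end{enumerate}
\end{lm}

\begin{proof}
Hardy's inequality \cite{hardy} states that, for \(\ell\ge3\), \(F\in H^1(\R^\ell)\), and \(w_0\in\R^\ell\),
\[
(\ell-2)^2\int\frac{F(w)^2}{\|w-w_0\|^2}\,dw\le4\int\|\nabla F(w)\|^2\,dw .
\]
For (a), apply it to \(\sqrt\pi\) on each translate of the range of \(P\), and integrate over the translates. The right side becomes \(\E\|PS\|^2\le J\).

For (b), we may assume \(\|\zeta\|=1\) and \(\zeta^Tz\ne0\). Write \(X=X'+w\zeta^T\) with \(X'\zeta=0\). Then \(y+Xz=(\zeta^Tz)(w-w_0)\), where \(w_0\) depends only on \(X'\). Apply Hardy's inequality in \(w\in\R^d\) and integrate over \(X'\). The right side becomes \(\E\|S\zeta\|^2\), which proves \eqref{eq:hardy1}. Taking \(z=\zeta\) shows that \(J\) is positive definite. Taking \(\zeta=J^{-1}z\) gives \eqref{eq:hardy2}.
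\end{proof}

For the rest of this section, run an algorithm on the matrix \(A_X\) of \eqref{eq:family}, with \(d\ge3\). Let \(X\) have a prior density \(\pi_0\) with \(\sqrt{\pi_0}\in C^1\cap H^1\). Let \(\pi_j\) be its conditional density given \(\F_j\), and set
\[
S_j=\nabla\log\pi_j(X),\qquad J_j=\E[S_j^TS_j\mid\F_j].
\]
Given \(X\) and \(\F_{j-1}\), the \(j\)th answer \(Y_j\) is normal with some mean \(\mu(X)\) and standard deviation \(s(X)>0\). These smooth functions are determined by \(\F_{j-1}\). With gradients taken in \(X\), define
\[
\Delta_j=s^{-2}(\nabla\mu)^T\nabla\mu+2(\nabla\log s)^T\nabla\log s .
\]

\begin{lm}[One-query recursion]\label{lm:step}
Write the \(j\)th query as \(\xi=(y,z)\), \(\eta=(y',z')\), with \(z,z'\in\R^k\). For either query type,
\begin{equation}\label{eq:delta}
\Delta_j\preceq2\beta\left(\frac{zz^T}{\|y+Xz\|^2+\rho^2\|z\|^2}
+\frac{z'z'^T}{\|y'+Xz'\|^2+\rho^2\|z'\|^2}\right).
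\end{equation}
Moreover, \(\sqrt{\pi_j}\in H^1\) almost surely, and
\begin{equation}\label{eq:rec}
\E[J_j\mid\F_{j-1}]=J_{j-1}+\E[\Delta_j\mid\F_{j-1}].
\end{equation}
\end{lm}

\begin{proof}
Regard \(\mu\) and \(s\) as functions of \(u\) and \(v\). For both types,
\[
\frac{\sigma\|\nabla_u\mu\|}{s}=\|\nabla_u\log s\|=\frac1{\|u\|},\qquad
\frac{\sigma\|\nabla_v\mu\|}{s}=\|\nabla_v\log s\|=\frac1{\|v\|}.
\]
For a coefficient, this uses \(\nabla_u\mu=(I-2uu^T/\|u\|^2)v/\|u\|^2\). Now \(u=(y+Xz,\rho z)\) and \(v=(y'+Xz',\rho z')\). Hence each of \(\sigma\nabla\mu/s\) and \(\nabla\log s\) has the form \(az^T+bz'^T\), with \(\|a\|\le1/\|u\|\) and \(\|b\|\le1/\|v\|\). The inequality
\[
\|(az^T+bz'^T)\zeta\|^2\le2\|a\|^2(z^T\zeta)^2+2\|b\|^2(z'^T\zeta)^2
\]
proves \eqref{eq:delta}. In particular, \(\tr\Delta_j\le4\beta/\rho^2\).

By Bayes' formula, \(\pi_j\) is proportional to \(\pi_{j-1}s^{-1}\exp(-(Y_j-\mu)^2/(2s^2))\). Therefore
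\[
S_j=S_{j-1}+g_j\,\frac{\nabla\mu}{s}+(g_j^2-1)\nabla\log s ,
\]
where the noise \(g_j\) is independent of \((X,\F_{j-1})\). The variables \(g_j\) and \(g_j^2-1\) are centered and uncorrelated, with variances \(1\) and \(2\). Expanding \(S_j^TS_j\) gives \eqref{eq:rec}, and \(\E\tr J_j<\infty\) by induction. Finally, \(\sqrt{\pi_j}\) is \(C^1\) and \(4\int\|\nabla\sqrt{\pi_j}\|_F^2=\tr J_j\), so it lies in \(H^1\) almost surely.
\end{proof}

The two lemmas limit how accurately \(X\) can be estimated.

\begin{prp}[Determinant bound]\label{prp:fisher}
For every \(\F_N\)-measurable \(\widehat X\) and every \(r>0\),
\[
\frac{(d-2)^2}{r^2}\,\Prob(\|X-\widehat X\|\le r)\le
\min\left\{(\det J_0)^{1/k}\exp\left(\frac{4\beta N}{k(d-2)^2}\right),\;
\frac{\tr J_0}{k}+\frac{4\beta N}{k\rho^2}\right\}.
\]
\end{prp}

\begin{proof}
Let \(\bar\Delta_j=\E[\Delta_j\mid\F_{j-1}]\). The query is fixed given \(\F_{j-1}\), so \eqref{eq:delta} and \eqref{eq:hardy2}, applied to \(\pi_{j-1}\), give
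\[
\tr(J_{j-1}^{-1}\bar\Delta_j)\le4\beta/(d-2)^2 .
\]
The function \(\det^{1/k}\) is concave on positive definite matrices. By \eqref{eq:rec} and the arithmetic-geometric mean inequality,
\[
\E[(\det J_j)^{1/k}\mid\F_{j-1}]\le\det(J_{j-1}+\bar\Delta_j)^{1/k}
\le(\det J_{j-1})^{1/k}\left(1+\frac{4\beta}{k(d-2)^2}\right).
\]
Thus \(\E(\det J_N)^{1/k}\) is at most the first entry of the minimum. It is at most the second because \((\det J_N)^{1/k}\le\tr J_N/k\) and \(\tr\Delta_j\le4\beta/\rho^2\).

Now apply \eqref{eq:hardy1} to \(\pi_N\), with a unit vector \(z=\zeta\) and \(y=-\widehat X\zeta\). It shows that every eigenvalue of \(J_N\) is at least
\[
(d-2)^2r^{-2}\,\Prob(\|X-\widehat X\|\le r\mid\F_N).
\]
The same then holds for \((\det J_N)^{1/k}\). Taking expectations completes the proof.
\end{proof}

For a single column and coefficient queries, the factor \(4\) can be removed. This leads to a sharp constant.

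\section{Adding a Column Subject to Gaussian Noise}\label{sec:append}

Let the input be \([B,a]\), where \(B\) has \(n\) orthonormal columns. For \(v\notin\operatorname{span}(B)\), put
\[
t(v)=\frac{\|B^Tv\|}{\|(I-BB^T)v\|}.
\]
For a unit vector \(q\), the extreme eigenvalues of \([B,q]^T[B,q]\) are \(1\pm\|B^Tq\|\). Hence
\[
\kappa([B,q])=t(q)+\sqrt{1+t(q)^2},
\]
which is the residual identity used in \cite{liesen,llm}. One classical Gram--Schmidt pass gives \(\E t(q)^2=\nu(1+t(a)^2)\). This is the square of the damage score of \cite[Section~1.2]{llm}, with \(\sigma\) in place of the unit roundoff.

An algorithm outputs \(\widehat X\in\R^n\), and \(q\) is the normalization of \(a-B\widehat X\). Let \(N_{\rm app}\) be the least number of \emph{coefficient} queries that guarantees \(\E t(q)^2\le\varepsilon^2\) for every input with \(t(a)\le T\).

\begin{thm}[Append-column cost]\label{thm:append}
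Let \(n\ge4\) and \(0<\varepsilon<T\). Put
\[
\phi(f)=f+\log f,\qquad b=1+\sqrt n,\qquad
\gamma_n=\frac{b\,n(n+2b)}{(b-1)(n-3)^2}=1+O(n^{-1/2}).
\]
Then
\[
\frac{\sigma^2(n-3)^2}{1+2\sigma^2}\Bigl(\phi(\varepsilon^{-2})-\phi(\gamma_nT^{-2})\Bigr)
\le N_{\rm app}\le
n\left\lceil\nu(\varepsilon^{-2}-T^{-2})+\frac{2\log(T/\varepsilon)}{\log(1+1/\nu)}\right\rceil .
\]
\end{thm}

\begin{proof}
\emph{Lower bound.} Use \eqref{eq:family} with \(d=n\) and \(k=\rho=1\). Then \(t(a)=\|X\|\) and \(t(q)=\|X-\widehat X\|\). Take \(\pi_0(x)\) proportional to \((1-\|x\|^2/T^2)_+^b\). Its square root is \(C^1\) because \(b>2\). The variable \(U=\|X\|^2/T^2\) has the \(\operatorname{Beta}(n/2,b+1)\) law, so
\[
J_0=\frac{4b^2}{T^2}\,\E\frac{U}{(1-U)^2}
=\frac{4b^2}{T^2}\cdot\frac{(n/2)(n/2+b)}{b(b-1)}=\frac{(n-3)^2\gamma_n}{T^2}.
\]

Consider the \(j\)th query. If \(\xi,\eta\) are parallel, or both have last coordinate zero, then \(\Delta_j=0\). Otherwise their span has an \(\F_{j-1}\)-measurable basis \((e,0)\), \((-x_0,1)\) with \(\|e\|=1\). The images of these vectors under \(A_X\) are \((e,0)\) and \((X-x_0,1)\). Identify the plane they span isometrically with \(\mathbb C\), so that they become \(1\) and
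\[
\omega=e^T(X-x_0)+ih,\qquad h=\sqrt{1+\|P(X-x_0)\|^2},\qquad P=I-ee^T.
\]
The map \(X\mapsto\omega\) is \(1\)-Lipschitz. The complex ratio \(\tau=v/u\) is a M\"obius function of \(\omega\) whose coefficients are real and do not depend on \(X\). Therefore
\[
|d\tau/d\omega|=|\operatorname{Im}\tau|/h\le|\tau|/h .
\]
For a coefficient query, \(\mu=\operatorname{Re}\tau\) and \(s=\sigma|\tau|\). It follows that \(\Delta_j\le\beta/h^2\). In the degenerate cases this bound holds with any choice of \(e\) and \(x_0\).

Put \(f_j=\E J_j/(n-3)^2\). Lemma~\ref{lm:hardy}(a), applied conditionally with \(\ell=n-1\), gives \(\E\|P(X-x_0)\|^{-2}\le f_{j-1}\). The function \(x/(1+x)\) is increasing and concave, so \(\E h^{-2}\le f_{j-1}/(1+f_{j-1})\). By \eqref{eq:rec},
\[
f_j-f_{j-1}\le\frac{\beta}{(n-3)^2}\cdot\frac{f_{j-1}}{1+f_{j-1}} .
\]
Since \(\phi\) is concave and \(\phi'(f)=(1+f)/f\), summation yields
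\[
\phi(f_N)\le\phi(\gamma_nT^{-2})+\beta N/(n-3)^2 .
\]
If \(\E\|X-\widehat X\|^2\le\varepsilon^2\), then Jensen's inequality and Lemma~\ref{lm:hardy}(a) give \(\varepsilon^{-2}\le\E\|X-\widehat X\|^{-2}\le f_N\). The lower bound follows.

\emph{Upper bound.} Start from \(v=a\). In each pass, query the \(n\) coefficients of \(v\) against the columns of \(B\), collect them in \(Y\in\R^n\), and replace \(v\) by \(v-\lambda BY\). The component orthogonal to \(B\) is unchanged, so the new vector \(v'\) satisfies
\[
\E t(v')^2=(1-\lambda)^2\,\E t(v)^2+\lambda^2\nu\bigl(1+\E t(v)^2\bigr).
\]
Suppose \(\E t(v)^2\le1/f\), which holds initially with \(f=T^{-2}\). Choose \(\lambda=1/(1+\nu(1+f))\). Then \(\E t(v')^2\le1/f'\), where
\[
f'=f\left(1+\frac1{\nu(1+f)}\right).
\]
We have \(\nu(f'-f)=f/(1+f)\). Concavity of the logarithm gives \(\log(f'/f)\ge\log(1+1/\nu)/(1+f)\). Hence the increasing function \(\nu f+\log f/\log(1+1/\nu)\) grows by at least \(1\) per pass. After the stated number of passes, \(f\ge\varepsilon^{-2}\).
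\end{proof}

Choosing the damping to optimize a mean-square recursion is a known device; see \cite{marshall} for the Kaczmarz method. Here the resulting algorithm is asymptotically optimal among all algorithms that use coefficient queries.

\begin{cor}[Sharp leading constant]\label{cor:append}
If \(\sigma\to0\) and \(n\sigma^2\to\infty\), then, uniformly over \(0<\varepsilon\le T/2\),
\[
N_{\rm app}=(1+o(1))\,\sigma^2n^2\left(\frac1{\varepsilon^2}-\frac1{T^2}+2\log\frac T\varepsilon\right).
\]
\end{cor}

\begin{proof}
The last factor is \(\Phi=\phi(\varepsilon^{-2})-\phi(T^{-2})\), and \(\Phi\ge T^{-2}+1\). Hence \(\phi(\gamma_nT^{-2})-\phi(T^{-2})\le(\gamma_n-1)\Phi\), which settles the lower bound. Since \(1/\log(1+1/\nu)\le\nu+1\), the upper bound is at most \(n(\nu+2)\Phi\).
\end{proof}

When \(\nu\) is small, Fisher information no longer captures the logarithmic term. The next section supplies the estimate needed for the QR problem in that range.

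\section{Mutual Information of Noisy Inner Products}\label{sec:mutual}

For positive definite \(\ell\times\ell\) matrices, define the log-determinant divergence
\[
\D(P,H)=\tr(H^{-1}P)-\log\det(H^{-1}P)-\ell .
\]
It is nonnegative and invariant under a simultaneous congruence of \(P\) and \(H\). We first encode a \(2\times2\) Gram matrix to relative accuracy \(\sigma\).

\begin{lm}[Rounding a Gram matrix]\label{lm:round}
There are positive definite matrices \(H_\iota\), \(\iota\in\mathbb Z^3\), and a measurable map \(P\mapsto\iota\) on positive definite \(2\times2\) matrices with the following properties. The eigenvalues of \(H_\iota^{-1}P\) lie in \([1-\sigma/2,1+\sigma/2]\), and
\[
\sum_{l=1}^3\log(1+|\iota_l|)\le C\left(D+\log\Bigl(2+\frac D{\sigma^2}\Bigr)\right),\qquad D=\D(P,I).
\]
\end{lm}

\begin{proof}
Let \(\delta=\sigma/20\). Write \(P=U^TU\) and \(H_\iota=\widetilde U^T\widetilde U\), where
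\[
U=\begin{bmatrix}e^\alpha&b\\0&e^\gamma\end{bmatrix},\qquad
\widetilde U=\begin{bmatrix}e^{\delta\iota_1}&\delta\iota_3e^{\delta\iota_2}\\0&e^{\delta\iota_2}\end{bmatrix}.
\]
Obtain \(\iota_1,\iota_2,\iota_3\), in that order, by rounding
\[
\alpha/\delta,\qquad\gamma/\delta,\qquad b\,e^{\delta\iota_1-\alpha-\delta\iota_2}/\delta
\]
toward zero. The diagonal entries of \(U\widetilde U^{-1}\) lie in \([e^{-\delta},e^\delta]\), and its upper entry has modulus at most \(\delta e^\delta\). Thus \(\|U\widetilde U^{-1}-I\|\le3\delta\). The eigenvalues of \(H_\iota^{-1}P\) are the squared singular values of \(U\widetilde U^{-1}\), which proves the first claim.

Next,
\[
D=(e^{2\alpha}-1-2\alpha)+(e^{2\gamma}-1-2\gamma)+b^2 .
\]
Since \(e^{2x}-1-2x\ge c\min\{x^2,|x|\}\), we get \(|\alpha|,|\gamma|\le C(\sqrt D+D)\) and \(|b|\le\sqrt D\). The second claim follows from \(|\iota_1|\le|\alpha|/\delta\), \(|\iota_2|\le|\gamma|/\delta\), and \(|\iota_3|\le|b|e^{\delta+|\gamma|}/\delta\).
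\end{proof}

The code is short when \(P\) is close to the identity. We will change coordinates before each query so that this is true on average. We write \(\mathcal I\) for mutual information and use its chain rule and data-processing inequality \cite{cover}.

\begin{prp}[Information bound]\label{prp:mutual}
Let \(A\) be any random input with \(n\ge2\) columns, let \(G=A^TA\), and suppose \(\E\D(G,I)\le L\). Every algorithm with \(N\ge1\) queries satisfies
\[
\mathcal I(G;\F_N)\le C\left(L+N\log\Bigl(2+\frac{L}{N\sigma^2}\Bigr)\right).
\]
\end{prp}

\begin{proof}
We reveal additional data before each answer, which can only increase the information. We also maintain a positive definite prediction \(G_j\), determined by the enlarged history, starting from \(G_0=I\).

Given the \(j\)th query, choose \(Z\in\R^{n\times2}\) whose range contains \(\xi\) and \(\eta\) and which satisfies \(Z^TG_{j-1}Z=I_2\). Put \(P=Z^TGZ\) and \(D_j=\D(P,I)\). Reveal the code \(\iota\) of \(P\), write \(H=H_\iota\), and set
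\[
G_j=G_{j-1}+G_{j-1}Z(H-I)Z^TG_{j-1}.
\]
After a change of basis, \(G_{j-1}=I\) and \(Z=[e_1,e_2]\). In that basis \(G_j=\operatorname{diag}(H,I)\). So \(G_j\) is positive definite, and
\[
\D(G,G_j)-\D(G,G_{j-1})=\tr(H^{-1}P)-\tr P+\log\det H=\D(P,H)-D_j .
\]
Lemma~\ref{lm:round} gives \(\D(P,H)\le\sigma^2\). Summing and using \(\D(G,G_N)\ge0\), we obtain
\begin{equation}\label{eq:regret}
\sum_{j=1}^N\E D_j\le L+N\sigma^2 .
\end{equation}

The conditional information in the code is at most its entropy. Compare its law with the probability weights proportional to \(\prod_l(1+|\iota_l|)^{-2}\). By Gibbs' inequality and Lemma~\ref{lm:round}, the entropy is at most
\begin{equation}\label{eq:entropy}
C+2\,\E\sum_l\log(1+|\iota_l|)\le C\,\E\bigl[D_j+\log(2+D_j/\sigma^2)\bigr].
\end{equation}

Now condition on the code as well. The mean \(\mu\) and standard deviation \(s\) of the answer are known functions of \(P\). Let \(\tilde\mu,\tilde s\) be their values at \(H\). Passing from \(H\) to \(P\) multiplies squared norms by factors in \([1-\sigma/2,1+\sigma/2]\). It changes an inner product by at most \(\sigma/2\) times the product of the two \(H\)-norms. For both query types, therefore,
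\[
|\mu-\tilde\mu|\le2\tilde s,\qquad \tilde s/2\le s\le2\tilde s .
\]
The relative entropy of the normal law with parameters \(\mu,s\) from the one with parameters \(\tilde\mu,\tilde s\) is thus at most \(C\). The latter law is determined by the enlarged history, so the conditional information in the answer is at most \(C\).

By the chain rule, \(\mathcal I(G;\F_N)\) is at most \(CN\) plus the sum of \eqref{eq:entropy} over \(j\). Jensen's inequality and \eqref{eq:regret} bound this by
\[
C\bigl(N+L+N\sigma^2+N\log(3+L/(N\sigma^2))\bigr),
\]
which implies the claim.
\end{proof}

For our hard inputs, \(L\) will be \(n\log K\), whereas the information required is of order \(n^2\log K\). This gap produces the factor \(n\) inside the logarithm in \eqref{eq:main}.

\section{QR Factorization with Noisy Inner Products}\label{sec:qr}

An algorithm now receives \(A\) with \(n\) columns and singular values in \([1/K,1]\). It outputs an invertible matrix \(M\), and \(\widehat Q\) is \(AM\) with its columns normalized exactly. Let \(N_{\rm QR}\) be the least number of queries, of either type, that guarantees
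\[
\Prob\bigl(\kappa(\widehat Q)\le1+\varepsilon\bigr)\ge2/3
\]
for every such input. The lower bound allows any invertible \(M\). The upper bound produces a triangular \(M\), and hence a QR factorization. It adapts shifted Cholesky QR \cite{fukaya}.

\begin{prp}[Iterated shifted Cholesky QR]\label{prp:upper}
For \(K\ge16\) and \(0<\varepsilon\le1\), the number \(N_{\rm QR}\) is at most \(C\) times \eqref{eq:main}.
\end{prp}

\begin{proof}
Start from \(M=I\). At any stage let \(V=AM\) and \(G=V^TV\). A step has parameters \(p\in\mathbb N\) and \(0<\theta\le1/8\). Query each inner product \(v_i^Tv_j\), \(i\le j\), exactly \(p\) times and average. This costs at most \(pn^2\) queries and gives
\[
\widehat G=G+\sigma p^{-1/2}\Lambda W\Lambda,\qquad\Lambda=\operatorname{diag}(\|v_i\|),
\]
with \(W\) as in Section~\ref{sec:notation}. Let \(\widehat G_+\) be the positive part of \(\widehat G\). Compute the Cholesky factorization
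\[
H=\widehat G_++\theta\|\widehat G\|I=R^TR,
\]
and replace \(M\) by \(MR^{-1}\). The new Gram matrix is \(G'=R^{-T}GR^{-1}\).

Call the step good if \(\|\widehat G-G\|\le\theta\|G\|/4\). Since \(\|\Lambda\|^2\le\|G\|\), Markov's inequality bounds the conditional probability of a bad step by \(16C_0\nu/(p\theta^2)\). On a good step, \(0\preceq\widehat G_+-\widehat G\preceq(\theta/4)\|G\|I\), and so
\[
G\preceq H\preceq G+2\theta\|G\|I\preceq(1+2\theta\kappa(G))\,G .
\]
Hence
\begin{equation}\label{eq:good}
\kappa(G')\le1+2\theta\kappa(G).
\end{equation}
On any step, \(\kappa(G')\le\kappa(H)\kappa(G)\le2\kappa(G)/\theta\).

First use \(p=\lceil2^{16}C_0\nu\rceil\) and \(\theta=(16C_0\nu/p)^{1/4}\le1/8\). A bad step has probability at most \(\theta^2\), so \(\E\kappa(G')\le1+4\theta\,\E\kappa(G)\). Initially \(\kappa(G)\le K^2\). After
\[
j_0=\left\lceil\frac{2\log K}{\log(1/(4\theta))}\right\rceil
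\]
steps we have \(\E\kappa(G)\le3\). Thus \(\kappa(G)\le30\) with probability at least \(0.9\).

If \(2^{16}C_0\nu\ge1\), then \(pj_0\le C\nu\log K\le C\log K/\log(1+1/\nu)\). Otherwise \(p=1\) and \(\log(1/(4\theta))\ge c\log(1+1/\nu)\). In both cases these steps fit within the claimed budget.

Finish with one step that uses \(\theta=\varepsilon/60\) and \(p=\lceil160C_0\nu/\theta^2\rceil\). It costs at most \(Cn^2(1+\nu/\varepsilon^2)\) queries and is good with probability at least \(0.9\). By \eqref{eq:good}, the final matrix \(V\) satisfies \(\kappa(V)^2\le1+\varepsilon\) with probability at least \(0.8\). Its column norms differ by a factor of at most \(\kappa(V)\), so \(\kappa(\widehat Q)\le\kappa(V)^2\).
\end{proof}

For the converse, we show that any well-conditioned basis reveals the hidden block of \eqref{eq:family}.

\begin{lm}[From a basis to an estimate]\label{lm:decode}
Each invertible \(M\) determines a matrix \(\widehat X\) such that, for every \(X\),
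\[
\|X-\widehat X\|\le\frac\rho2\bigl(\kappa(A_XM)^2-1\bigr).
\]
\end{lm}

\begin{proof}
Factor \(M=RO\), with \(O\) orthogonal and \(R\) upper triangular with positive diagonal. Partition \(R\) as in \eqref{eq:family}, and put \(\widehat X=-R_{12}R_{22}^{-1}\). Then
\[
A_XR=\begin{bmatrix}R_{11}&(X-\widehat X)R_{22}\\0&\rho R_{22}\end{bmatrix}.
\]
Let \(V\) be the positive multiple of this matrix with singular values in \([1,\kappa]\), where \(\kappa=\kappa(A_XM)\). The matrices \(V_{11}^{-1}\) and \(V_{22}^{-1}\) are blocks of \(V^{-1}\), so their norms are at most \(1\). The matrix \(V_{11}^TV_{12}\) is a block of \(V^TV-\frac12(\kappa^2+1)I\), so its norm is at most \((\kappa^2-1)/2\). The claim follows from
\[
(X-\widehat X)/\rho=V_{11}^{-T}(V_{11}^TV_{12})V_{22}^{-1}.\qedhere
\]
\end{proof}

We can now combine the estimates.

\begin{thm}[Query complexity of noisy QR factorization]\label{thm:qr}
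There are absolute constants \(c,C,n_0>0\) such that, for \(n\ge n_0\), \(0<\sigma\le1\), \(K\ge16\), and \(0<\varepsilon\le10^{-3}\),
\[
c\,n^2\left(1+\frac{\nu}{\varepsilon^2}+\frac{\log K}{\log(1+1/\nu)}\right)
\le N_{\rm QR}\le
C\,n^2\left(1+\frac{\nu}{\varepsilon^2}+\frac{\log K}{\log(1+1/\nu)}\right).
\]
\end{thm}

\begin{proof}
The upper bound is Proposition~\ref{prp:upper}. For the lower bound, take any algorithm that meets the guarantee.

\emph{Step 1: removing the exact normalization.} Estimate each \(\|AMe_i\|^2\) by averaging \(\lceil C\sigma^2\varepsilon^{-2}\log n\rceil\) further queries. By the Gaussian tail bound, all relative errors are at most \(\varepsilon\) with probability at least \(11/12\). Divide each column of \(M\) by the square root of its estimate, if that estimate is positive. With probability at least \(7/12\), the new matrix \(M\) satisfies
\begin{equation}\label{eq:success}
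\kappa(AM)^2\le\frac{(1+\varepsilon)^3}{1-\varepsilon}\le1+5\varepsilon .
\end{equation}
The extra cost is at most \(n+C\nu\varepsilon^{-2}\log n\), which is at most \(C/n\) times \eqref{eq:main}. It therefore suffices to bound the budget \(N\) of the modified algorithm. On a random input that is admissible with probability at least \(11/12\), the input is admissible and \eqref{eq:success} holds with probability at least \(1/2\).

\emph{Step 2: the hard input.} Let \(d=\lceil n/2\rceil\), \(k=\lfloor n/2\rfloor\), and \(\rho=16/K\le1\). Let \(X\) have independent centered normal entries of variance \(1/n\), and take \(A=A_X/4\). The known factor \(1/4\) can be absorbed into \(\xi\) and \(\eta\), so Section~\ref{sec:fisher} applies.

By \eqref{eq:gauss}, \(\|X\|\le3\) with probability at least \(11/12\). On that event \(\|A_X\|\le4\) and \(\|A_X^{-1}\|\le4/\rho\), so \(A\) is admissible. Lemma~\ref{lm:decode} now gives an \(\F_N\)-measurable \(\widehat X\) with
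\begin{equation}\label{eq:estimate}
\Prob(\|X-\widehat X\|\le r)\ge1/2,\qquad r=3\rho\varepsilon=48\varepsilon/K .
\end{equation}

\emph{Step 3: Fisher information.} For this prior, \(J_0=nd\,I_k\). Also \((d-2)^2\ge nd/3\) for large \(n\). Proposition~\ref{prp:fisher} and \eqref{eq:estimate} yield
\[
\frac{1}{54\rho^2\varepsilon^2}\le
\min\left\{\exp\left(\frac{4\beta N}{k(d-2)^2}\right),\;1+\frac{4\beta N}{ndk\rho^2}\right\}.
\]
The left side is at least \(K^2\), because \(\varepsilon\le10^{-3}\). Since \(\beta\le3/\sigma^2\), the two entries give
\begin{equation}\label{eq:two}
N\ge c\,n^2\nu\log K,\qquad N\ge c\,n^2\nu/\varepsilon^2 .
\end{equation}
This proves the lower bound for the second term of \eqref{eq:main}. It also proves it for the third when \(\nu\ge1\), since then \(\log(1+1/\nu)\ge(\log2)/\nu\).

\emph{Step 4: mutual information.} Suppose \(\nu<1\). A spectral-norm ball of radius \(r\) lies in a Frobenius ball of radius \(r\sqrt k\), whose volume is at most \((2\pi er^2/d)^{dk/2}\). The prior density is at most \((n/(2\pi))^{dk/2}\). Every such ball therefore has prior probability at most
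\[
(enr^2/d)^{dk/2}\le(2er^2)^{dk/2}\le K^{-dk}.
\]
Thus the event in \eqref{eq:estimate} has probability at least \(1/2\) under the joint law of \((X,\widehat X)\), and at most \(K^{-dk}\) under the product of the marginals. Apply data processing to its indicator. Since \(G=A^TA\) determines \(X\), we get
\[
\mathcal I(G;\F_N)\ge\tfrac12dk\log K-\log2 .
\]

On the other hand, \(\E\tr G=(d+dk/n+k\rho^2)/16\le n\), and
\[
-\log\det G=n\log16+2k\log(1/\rho)\le n\log K .
\]
So Proposition~\ref{prp:mutual} applies with \(L=n\log K\). For large \(n\), the terms \(CL\) and \(\log2\) are absorbed by \(\frac12dk\log K\). With \(x=n^2\log K/N\), what remains is
\[
x\le C\log(2+x/\nu)\le C\log(2+x)+C\log(1+1/\nu).
\]
The term \(C\log(2+x)\) is at most \(x/2\) plus a constant, and \(\log(1+1/\nu)\ge\log2\). Hence \(x\le C\log(1+1/\nu)\), which is the lower bound for the third term.

\emph{Step 5: the term \(n^2\).} This step is a standard Gaussian conditioning argument. Let \(\Gamma\) be an \(n\times n\) standard Gaussian matrix, and set
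\[
G=\frac12I+\frac{\Gamma+\Gamma^T}{16\sqrt n}.
\]
In a Frobenius-orthonormal basis of the symmetric matrices, \(G\) has independent normal coordinates of variance \(1/(64n)\). By \eqref{eq:gauss}, its eigenvalues lie in \([1/8,7/8]\) with probability at least \(11/12\). On that event \(A=G^{1/2}\) is admissible.

Each query can be simulated from independent noise and the three linear forms \(\xi^TG\xi\), \(\xi^TG\eta\), and \(\eta^TG\eta\). If the formula for the answer is undefined, return zero. Reveal all these forms, and finally reveal \(\lambda=\tr(M^TGM)/n\). Put \(\widehat G=\lambda M^{-T}M^{-1}\). If \(A\) is admissible and \eqref{eq:success} holds, then \(-5\varepsilon G\preceq\widehat G-G\preceq5\varepsilon G\). Hence
\begin{equation}\label{eq:chi}
\Prob\bigl(64n\|G-\widehat G\|_F^2\le1600\varepsilon^2n^2\bigr)\ge1/2 .
\end{equation}

Suppose \(3N+1\le n^2/4\), and condition on the seed and the noise. Revealing an adaptively chosen linear form of an isotropic Gaussian leaves the orthogonal coordinates independent, with unchanged variance. By induction, given all revealed forms, \(G\) is isotropic Gaussian on an affine subspace of dimension \(\ell\ge n^2/4\), and \(\widehat G\) is fixed. Thus \(64n\|G-\widehat G\|_F^2\) stochastically dominates a \(\chi^2_\ell\) variable. Since \(1600\varepsilon^2n^2\le\ell/2\), Chebyshev's inequality bounds the probability in \eqref{eq:chi} by \(32/n^2\). This contradiction gives \(N\ge cn^2\).

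We have bounded \(N\) below by a constant multiple of each term in \eqref{eq:main}, and therefore of their sum.
\end{proof}

\subsection{Work--conditioning tradeoffs}

A Gram--Schmidt pass over all columns uses about \(n^2/2\) coefficients. The theorem therefore shows what any given number of passes, or any other method of the same cost, can achieve.

\begin{cor}[Limits of a fixed budget]\label{cor:budget}
In the range of Theorem~\ref{thm:qr}, if \(N_{\rm QR}\le pn^2\), then
\[
\varepsilon\ge c\,\sigma\sqrt{n/p}\qquad\text{and}\qquad K\le\left(1+\frac1{n\sigma^2}\right)^{Cp}.
\]
Conversely, for \(p\ge1\) these two conditions imply \(N_{\rm QR}=O(pn^2)\).
\end{cor}

\begin{proof}
Compare each term of \eqref{eq:main} with \(pn^2\).
\end{proof}

With \(O(n^2)\) queries, the scale \(\sigma\sqrt n\) is thus a floor for the guaranteed loss of orthogonality. A bound on the condition number that is polynomial in \(1+1/(n\sigma^2)\) is also unavoidable. It plays the role of the numerical nonsingularity assumption in \cite{giraud}.

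\section{Summary of the Bounds}

Table~\ref{tab:summary} lists the source of each bound. No numerical experiments are used.

\begin{table}[ht]
\centering
\caption{Costs under the hypotheses of Theorem~\ref{thm:qr} (first four rows, up to constants) and Corollary~\ref{cor:append} (last row, asymptotically exact).}
\label{tab:summary}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Cost & Lower bound & Attained by\\
\midrule
\(n^2\) & Gaussian conditioning & one Gram matrix\\
\(\sigma^2n^3/\varepsilon^2\) & trace of Fisher information & final averaged step\\
\(\sigma^2n^3\log K\), for \(\nu\ge1\) & determinant and Hardy & averaged shifted steps\\
\(n^2\log K/\log(1+1/\nu)\), for \(\nu<1\) & mutual information & shifted steps\\
\(\sigma^2n^2(\varepsilon^{-2}-T^{-2}+2\log(T/\varepsilon))\) & M\"obius bound and Hardy & damped Gram--Schmidt\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future research}

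In the range of Theorem~\ref{thm:qr}, we determined the number of noisy inner products needed to compute a nearly orthonormal basis, up to constant factors. The behavior changes at \(\sigma\sqrt n\approx1\). Well below this level, \(O(n^2)\) queries remove a fixed power of \(1/(\sigma\sqrt n)\) from the condition number. Above it, the worst-case cost is of order \(\sigma^2n^3\) per unit of \(\log K\), whatever the algorithm.

The leading constant for the full factorization remains open, as does the sharp append-column cost for bounded \(n\sigma^2\). It would also be useful to replace \(K\) by the whole singular spectrum, and to allow errors in the linear combinations.

\end{document}
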